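# Stability Sets in Discrete Optimization Involving Generalized Addition Operations without a Neutral Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sensitivity of optimal solutions to the problem
$$\bigoplus_{y\in S}C(y)\to\min\quad\text{over}\quad S\in\mathcal S,$$
where $\mathcal S$ is a collection of nonempty subsets of a finite set, $C$ is a nonnegative cost function, and $\oplus$ is a continuous, associative, commutative, nondecreasing and unbounded operation on $[0,\infty)$. The stability set of an element of an optimal solution consists of those costs of the element for which the solution stays optimal. We find all stability sets that occur as the operation and the problem vary. For operations with a neutral element, strict or not, they are the compact intervals, and the right endpoint does not depend on the optimal solution containing the element. Without a neutral element, every nonempty compact subset of $[0,\infty)$ occurs, already when all feasible sets have two elements. If all feasible sets have at least four elements, exactly the finite unions of compact intervals occur. If they have at least three, one further type appears, with a single ascending sequence of components. These restrictions come from a new representation theorem: sums of three or more terms under any such operation are monotone images of sums under an operation with a neutral element.

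*MSC:* Primary 90C31; secondary 90C27, 39B22.

## 1. Introduction.

This paper determines how far the theory of stability intervals of Chistyakov and Pardalos [2] can be carried for the discrete optimization problem
$$f_C(S)=\bigoplus_{y\in S}C(y)\to\min,\qquad S\in\mathcal S.\tag{1.1}$$
Here $X$ is a finite set, $C:X\to[0,\infty)$ is a cost function, and $\mathcal S$ is a collection of nonempty subsets of $X$, called trajectories, with $\cup\mathcal S=X$ and $\cap\mathcal S=\varnothing$. The operation $\oplus$ is an *A-operation* on $[0,\infty)$, that is, it is continuous, associative, commutative, nondecreasing and unbounded. Examples are $u+v$, $\max\{u,v\}$ and $u+v+1$. The last one has no neutral element.

Let $S^*$ be an optimal solution and $x\in S^*$. The *stability set* $\Gamma_{x,S^*}$ is the set of costs that can be given to $x$, all other costs being fixed, without destroying the optimality of $S^*$. Tolerances describe this set by its endpoints, which presupposes that it is an interval. This is so for the sum, product and bottleneck objectives treated in [3, 8] and, more recently, in [4, 5, 14]. In [2] a neutral element is assumed by convention. The upper stability interval and its independence of $S^*$ are established there for strict operations and for $\max$, and the other nonstrict operations are left for later study.

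We first extend these two results to all A-operations with a neutral element. We then determine exactly what happens without one. The following table lists the nonempty sets $\Gamma_{x,S^*}\subset[0,\infty)$ that occur as the operation and the problem vary (Theorem 5.1). Single points count as intervals.

| Assumption | Sets that occur |
|---|---|
| $\oplus$ has a neutral element | compact intervals |
| all trajectories have at least $k$ elements, for a given $k\ge4$ | finite unions of compact intervals |
| all trajectories have at least 3 elements | these finite unions, and ascending sequences of compact intervals followed by one interval that starts at their limit |
| all trajectories have at least 2 elements | all compact sets |

Thus $\{0,\frac12,\frac23,\frac34,\dots\}\cup\{1\}$ is possible with trajectories of three elements but not of four. The Cantor set and $\{0\}\cup\{1,\frac12,\frac13,\dots\}$ are possible with two elements but not with three. All our examples are path problems in a network with only three paths.

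To prove the restrictions in the table we need a description of all A-operations. Strict operations were described by Aczél [1], and those with a neutral element by Mostert and Shields [13] and Ling [9]. In the absence of both properties, Mesiarová [11] reduced the question, in the language of triangular subnorms, to the Archimedean case. Additive generators were obtained under a cancellation hypothesis in [12]. Marichal [10, Section 4.2] remarks that the continuous nondecreasing associative functions do not seem to have been described. We prove that every A-operation on $[0,\infty)$ satisfies
$$u\oplus v\oplus w=\beta\bigl(\alpha(u)*\alpha(v)*\alpha(w)\bigr),$$
where $\alpha$ and $\beta$ are continuous and nondecreasing and $*$ is an A-operation *with* a neutral element. A similar formula holds for longer sums (Theorem 3.3). As far as we know, this representation is new. Sums of two terms, in contrast, can be prescribed on a square up to an additive constant (Lemma 5.4).

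Section 2 contains preliminaries, and Section 3 proves the representation. The restrictions on stability sets are derived in Section 4, and the matching examples are constructed in Section 5. Section 6 treats the dependence on the optimal solution and the reduction to linear objectives.

## 2. A-operations and their upper subtraction.

**2.1. Definition** ([2]). An *A-operation* is a continuous map $\oplus:[0,\infty)^2\to[0,\infty)$ that is associative, commutative and nondecreasing in each variable, and such that $u\oplus v\to\infty$ as $u\to\infty$ for every $v\ge0$. It is *strict* if it is strictly increasing in each variable. It is an A-operation *of addition* if $0\oplus v=v$ for all $v$.

We stress that $0\oplus v$ need not equal $v$.

**2.2. Upper subtraction.** For fixed $v$, the map $u\mapsto u\oplus v$ has range $[0\oplus v,\infty)$. Hence, for $t\ge0\oplus v$, the number
$$t\ominus v=\max\{u\ge0:u\oplus v\le t\}$$
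exists and satisfies $(t\ominus v)\oplus v=t$. This is the upper subtraction of [2]. It is nondecreasing in $t$ and nonincreasing in $v$. In particular, every number $y\ge0\oplus0$ has the form $0\oplus w$.

**2.3. Lemma.** *For every A-operation and all $u,v\ge0$ we have:*

(a) $u\oplus v\ge\max\{u,v\}$;

(b) *if $0\oplus u\oplus v\le t$, then $t\ominus u=v\oplus\bigl(t\ominus(u\oplus v)\bigr)$.*

*Proof.* (a) It suffices to exclude $u\oplus0<u$. Suppose this inequality holds, and put $o_1=0$ and $o_{n+1}=o_n\oplus0$. By induction, $o_n\le o_{n+1}\le u$. The limit $e$ of $o_n$ satisfies $e\oplus0=e\le u$, so $u=e\oplus z$ for some $z$. Then $u\oplus0=e\oplus0\oplus z=u$, a contradiction.

(b) By (a), $t\ominus u$ is defined. Put $z=t\ominus(u\oplus v)$. Since $(v\oplus z)\oplus u=t$, we have $v\oplus z\le t\ominus u$. If $z'>z$, then $(v\oplus z')\oplus u>t$, whence $t\ominus u<v\oplus z'$. Let $z'\downarrow z$. ∎

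By (a), only $0$ can be a neutral element. So the A-operations with a neutral element are exactly those of addition.

**2.4. Remark.** Operations on $(0,\infty)$ are also admitted in [2]. They are continuous on $[0,\infty)^2$ and preserve $(0,\infty)$, but unboundedness is required only for $v>0$. Suppose it fails for $v=0$, so that $z=\sup_u(0\oplus u)$ is finite. Then $z\oplus v\le z$ for all $v$, which forces $z=0$. Hence $u\oplus v=w$ is solvable in $(0,\infty)$ for all $v,w>0$, and $(0,\infty)$ is a group. Such an operation is strict on $(0,\infty)$ and is covered by [2]. We therefore work on $[0,\infty)$ throughout.

We use one classical result. An A-operation of addition, extended to $[0,\infty]$ with $\infty$ absorbing, is a rescaled continuous triangular conorm. The representation of these takes the following form; see [6] for a full proof.

**2.5. Theorem** (Mostert and Shields [13], Ling [9]). *Let $*$ be an A-operation of addition, and let $I=\{e:e*e=e\}$ be its set of idempotents, which is closed and contains $0$.*

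(a) *If $\xi\le e\le\zeta$ with $e\in I$, then $\xi*\zeta=\zeta$.*

(b) *For each component $(l,r)$ of $[0,\infty)\setminus I$, where $r\le\infty$, there is a continuous strictly increasing $h:[l,r]\to[0,\infty]$ with $h(l)=0$ such that*
$$\xi*\zeta=h^{-1}\bigl(\min\{h(\xi)+h(\zeta),h(r)\}\bigr)\qquad\text{for }\xi,\zeta\in[l,r].$$

We call $h$ the generator of $(l,r)$. If $r=\infty$, then $h(r)=\infty$, because $*$ is finite on $[0,\infty)^2$.

## 3. Sums of three or more terms.

Throughout this section $\oplus$ is an arbitrary A-operation. We first construct maps that act like the addition of a small quantity, although no such quantity need exist in $[0,\infty)$.

**3.1. Lemma.** *Let $0\oplus0\le t\le s<s'$ and $m=t\ominus0$. The map*
$$T(u)=s'\ominus(s\ominus u),\qquad u\in[0,m],$$
*is well defined and nondecreasing, and it has the following properties:*

(a) *$T(u\oplus v)=T(u)\oplus v$ whenever $u\oplus v\le m$;*

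(b) *if $u\le m$ and $u\oplus q\le s$, then $T(u)\oplus q\le s'$;*

(c) *there is $\delta>0$ such that $T(u)\ge u+\delta$ on $[0,m]$.*

*Proof.* For $u\le m$ we have $0\oplus u\le s$ and $0\oplus(s\ominus u)\le s<s'$. So $T$ is defined, and it is a composition of two nonincreasing maps.

(a) Put $z=s\ominus(u\oplus v)$. Lemma 2.3(b) gives $s\ominus u=z\oplus v$. Since $0\oplus z\oplus v\le s<s'$, the same lemma gives
$$T(u\oplus v)=s'\ominus z=v\oplus\bigl(s'\ominus(z\oplus v)\bigr)=v\oplus T(u).$$

(b) We have $q\le s\ominus u$ and $T(u)\oplus(s\ominus u)=s'$.

(c) With $z=s\ominus u$ we have $u\oplus z=s$ and $T(u)\oplus z=s'$, so $T(u)>u$. By Lemma 2.3(a), the numbers $u$, $z$ and $T(u)$ lie in $[0,s']$. The claim follows from the uniform continuity of $\oplus$ on $[0,s']^2$. ∎

The next lemma is the main step. Its conclusion is a weak form of the Thomsen condition of measurement theory, and counting along a standard sequence is an idea that goes back to Hölder; see [7] for both. The difficulty here is that no cancellation law is available.

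**3.2. Lemma.** *If $0\oplus w=u\oplus v$ and $0\oplus w'=u\oplus v'$, then*
$$w\oplus v'\oplus q=w'\oplus v\oplus q\qquad\text{for all }q\ge0.$$

*Proof.* Put $A=w\oplus v'$ and $B=w'\oplus v$, so that $0\oplus A=u\oplus v\oplus v'=0\oplus B$. If the assertion fails, we may assume by symmetry that $t:=A\oplus q<B\oplus q$. Put $m=t\ominus0$. Since $0\oplus B=0\oplus A\le t$, we have
$$0\oplus0\le A<B\le m.$$

1\. Choose $t=s_0<s_1<s_2<s_3<B\oplus q$. For $j=1,2,3$, let $T_j$ be the map of Lemma 3.1 with $s=s_{j-1}$ and $s'=s_j$. Let $T$ be one of these three maps with the least value at $0$. Every $y\in[0\oplus0,m]$ has the form $0\oplus z$, so Lemma 3.1(a) gives
$$T(y)=T(0)\oplus z\le T_j(0)\oplus z=T_j(y).$$
Put $A_0=A$ and $A_j=T(A_{j-1})$. Suppose that $A\le A_{j-1}<B$ and $A_{j-1}\oplus q\le s_{j-1}$, as is the case for $j=1$. Then $A_j>A_{j-1}$, and Lemma 3.1(b) gives
$$A_j\oplus q\le T_j(A_{j-1})\oplus q\le s_j<B\oplus q.$$
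Hence $A_j<B$. By induction, $A_1,A_2,A_3$ are defined and
$$A_3<B.\tag{3.1}$$

2\. Identify all numbers greater than $m$ with one point $\infty$. By Lemma 2.3(a), $\oplus$ induces an associative, commutative and nondecreasing operation $\boxplus$ on $M=[0,m]\cup\{\infty\}$. The map $T$ induces a nondecreasing map $\tau:M\to M$, where we set $\tau(\infty)=\infty$. By Lemma 3.1(c), $\tau(y)>y$ for finite $y$, and $\tau^n(0)=\infty$ for large $n$. Moreover,
$$\tau(y\boxplus z)=\tau(y)\boxplus z\qquad\text{for all }y,z\in M.\tag{3.2}$$
For finite $y\boxplus z$ this is Lemma 3.1(a), and otherwise both sides are $\infty$. We obtain a substitute for cancellation:
$$\text{if }0\boxplus y\le0\boxplus z\text{ and }0\boxplus y<\infty,\text{ then }y<\tau(z).\tag{3.3}$$
Indeed, $0\boxplus y<\tau(0\boxplus y)\le\tau(0\boxplus z)=0\boxplus\tau(z)$.

3\. We have $u\oplus v=0\oplus w\le A$ and $u\oplus v'=0\oplus w'\le B$. So these two sums and all of $u,v,v',w,w'$ lie in $[0,m]$. Choose $i\ge0$ with $\tau^i(0)\le u<\tau^{i+1}(0)$. By (3.2),
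$$0\boxplus\tau^i(v)=\tau^i(0)\boxplus v\le u\boxplus v=0\boxplus w,$$
$$0\boxplus w'=u\boxplus v'\le\tau^{i+1}(0)\boxplus v'=0\boxplus\tau^{i+1}(v').$$
Both left-hand sides are finite, so (3.3) gives $\tau^i(v)<\tau(w)$ and $w'<\tau^{i+2}(v')$. Therefore
$$B=w'\boxplus v\le\tau^{i+2}(v')\boxplus v=\tau^2\bigl(v'\boxplus\tau^i(v)\bigr)\le\tau^2\bigl(v'\boxplus\tau(w)\bigr)=\tau^3(A)=A_3.$$
This contradicts (3.1). ∎

**3.3. Theorem.** *Let $\oplus$ be an A-operation and $P=0\oplus0$. There exist an A-operation of addition $*$ and continuous nondecreasing maps $\alpha,\beta:[0,\infty)\to[0,\infty)$ and $\lambda:[P,\infty)\to[0,\infty)$, with $\alpha$ surjective, such that*
$$\lambda(u\oplus v)=\alpha(u)*\alpha(v),\qquad y\oplus v=\beta\bigl(\lambda(y)*\alpha(v)\bigr)\tag{3.4}$$
*for all $u,v\ge0$ and $y\ge P$. With $p=\alpha(P)$ we also have*
$$\alpha(\beta(\xi))=\xi*p*p\qquad\text{for all }\xi\ge0,\tag{3.5}$$
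*and, for every $k\ge3$,*
$$u_1\oplus\dots\oplus u_k=\beta\bigl(\alpha(u_1)*\dots*\alpha(u_k)*\underbrace{p*\dots*p}_{k-3}\bigr).\tag{3.6}$$

*Proof.* 1. Write $u\equiv u'$ if $u\oplus y=u'\oplus y$ for all $y\ge P$. Equivalently, $0\oplus u\oplus q=0\oplus u'\oplus q$ for all $q\ge0$. Take a dense sequence $y_1,y_2,\dots$ in $[P,\infty)$ and set
$$\alpha(u)=(u\oplus P)-(0\oplus P)+\sum_{n\ge1}2^{-n}\bigl(\arctan(u\oplus y_n)-\arctan(0\oplus y_n)\bigr).$$
This map is continuous and nondecreasing, vanishes at $0$ and tends to infinity. Since every term is nondecreasing, $\alpha(u)=\alpha(u')$ if and only if $u\equiv u'$.

Define $\lambda$ and $\beta$ by
$$\lambda(0\oplus w)=\alpha(w),\qquad\beta(\alpha(w))=w\oplus P.$$
These definitions are consistent, since $0\oplus w=0\oplus w'$ implies $w\equiv w'$, which implies $w\oplus P=w'\oplus P$. Both maps are nondecreasing and have intervals as their ranges, so both are continuous.

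2\. Define $\alpha(u)*\alpha(v)=\lambda(u\oplus v)$. To check consistency, let $u\equiv u'$, $0\oplus w=u\oplus v$ and $0\oplus w'=u'\oplus v$. For every $q$ we have $v\oplus q\ge P$, and so
$$0\oplus w\oplus q=u\oplus(v\oplus q)=u'\oplus(v\oplus q)=0\oplus w'\oplus q.$$
Thus $w\equiv w'$, as required.

The operation $*$ is commutative and nondecreasing. Since $0*\alpha(v)=\lambda(0\oplus v)=\alpha(v)$, the element $0$ is neutral, and therefore $*$ is unbounded. It is also continuous. Indeed, if $\alpha(u_n)\to\xi$ and $\alpha(v_n)\to\zeta$, then the sequence $(u_n,v_n)$ is bounded, and $\lambda(u_n\oplus v_n)\to\xi*\zeta$ along each of its convergent subsequences.

3\. We prove associativity. Given $u,v,v'$, choose $w,w',z,z'$ with
$$0\oplus w=u\oplus v,\quad0\oplus w'=u\oplus v',\quad0\oplus z=w\oplus v',\quad0\oplus z'=w'\oplus v.$$
Then $\alpha(z)=(\alpha(u)*\alpha(v))*\alpha(v')$ and $\alpha(z')=(\alpha(u)*\alpha(v'))*\alpha(v)$. Lemma 3.2 says precisely that $z\equiv z'$. Together with commutativity, this gives associativity.

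4\. The first identity in (3.4) holds by definition. For the second, write $y=0\oplus z$ and $z\oplus v=0\oplus w$. Then $\lambda(y)*\alpha(v)=\alpha(w)$ and $\beta(\alpha(w))=0\oplus0\oplus w=y\oplus v$.

With the same $z$ we have $\lambda(y)*p=\lambda(z\oplus P)=\lambda(0\oplus y)=\alpha(y)$. Taking $y=u\oplus v$ gives
$$\alpha(u\oplus v)=\alpha(u)*\alpha(v)*p.\tag{3.7}$$
The case $v=P$ is (3.5). Formula (3.6) for $k=3$ follows from (3.4), and (3.7) extends it to larger $k$ by induction. ∎

**3.4. Remark.** Conversely, the identities (3.4) force associativity. If a commutative operation with values in $[P,\infty)$ satisfies them, then $(u\oplus v)\oplus w=\beta(\alpha(u)*\alpha(v)*\alpha(w))$, which is symmetric in $u,v,w$.

## 4. Stability sets.

**4.1. Notation.** Fix a problem (1.1) with optimal value $f^*$ and an optimal solution $S^*$. Let $C_{x,\gamma}$ be obtained from $C$ by replacing $C(x)$ with $\gamma$, and put
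$$\Gamma_{x,S^*}=\{\gamma\ge0:S^*\text{ is optimal for }C_{x,\gamma}\}.$$
If $x\notin S^*$, the value of $S^*$ does not depend on $\gamma$, while all other values are continuous and nondecreasing in $\gamma$. The stability set is then a closed ray. From now on we assume that $x\in S^*$.

Write $F_C(Y)=\bigoplus_{y\in Y}C(y)$. The empty sum is a formal symbol $\varnothing<0$ with $u\oplus\varnothing=u\ominus\varnothing=u$. By Lemma 2.3(a), this convention preserves monotonicity. Put
$$a=F_C(S^*\setminus\{x\}),\qquad b=\min_{S\in\mathcal S,\ x\in S}F_C(S\setminus\{x\}),\qquad f^*_{-x}=\min_{S\in\mathcal S,\ x\notin S}f_C(S).$$
Then $S^*$ is optimal for $C_{x,\gamma}$ if and only if $\gamma\oplus a\le f^*_{-x}$ and $\gamma\oplus a\le\gamma\oplus b$. Since $b\le a$, we get
$$\Gamma_{x,S^*}=[0,C^+_{S^*}(x)]\cap Z(a,b),\tag{4.1}$$
where
$$C^+_{S^*}(x)=f^*_{-x}\ominus a,\qquad Z(a,b)=\{\gamma\ge0:\gamma\oplus a=\gamma\oplus b\}.$$
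The number $C^+_{S^*}(x)$ is the upper bound of [2, Theorem 4.7(a)]. By (4.1), $\Gamma_{x,S^*}$ is compact, and it contains $C(x)$.

**4.2. Theorem.** *Let $\oplus$ be any A-operation of addition, and let $x\in S^*$. Then $\Gamma_{x,S^*}$ is a compact interval with right endpoint*
$$C^+_{S^*}(x)=C(x)\oplus(f^*_{-x}\ominus f^*).\tag{4.2}$$
*This endpoint is the same for all optimal solutions containing $x$.*

*Proof.* Every $\gamma'\ge\gamma$ has the form $\gamma\oplus z$, so $\gamma\in Z(a,b)$ implies $\gamma'\in Z(a,b)$. By (4.1), $\Gamma_{x,S^*}$ is an interval ending at $C^+_{S^*}(x)$. Formula (4.2) is Lemma 2.3(b) with $t=f^*_{-x}$, $u=a$ and $v=C(x)$. If $a=\varnothing$, both sides of (4.2) equal $f^*_{-x}$. ∎

**4.3. Remark.** The estimates $C_1^+(x)\le C^+_{S^*}(x)\le C_2^+(x)$ of [2, Theorem 4.7(b)] arise by replacing $a$ with the largest and the least solution $\tilde a$ of $\tilde a\oplus C(x)=f^*$. The proof above applies to any such $\tilde a$. Hence both estimates are equalities for every A-operation of addition.

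**4.4. Definition.** A subset of $[0,\infty)$ is of *finite type* if it is a nonempty finite union of compact intervals. It is of *ascending type* if it has the form
$$\bigcup_{n\ge1}[c_n,d_n]\cup[c,d],\qquad0\le c_1\le d_1<c_2\le d_2<\cdots,\quad c_n\to c\le d<\infty.\tag{4.3}$$

**4.5. Theorem.** *Let $\oplus$ be any A-operation and $x\in S^*$. Suppose that every trajectory containing $x$ has at least three elements. Then $\Gamma_{x,S^*}$ is of finite or ascending type. If, in addition, $|S^*|\ge4$, then it is of finite type.*

*Proof.* We use the notation of Theorem 3.3. By hypothesis, $a\ge b\ge P$. Put $a'=\lambda(a)$ and $b'=\lambda(b)$. By (3.4), $Z(a,b)=\alpha^{-1}(Z')$, where
$$Z'=\{\xi\ge0:\beta(\xi*a')=\beta(\xi*b')\}.$$
Preimages of intervals under $\alpha$ are intervals. So $\Gamma_{x,S^*}$ is of finite type whenever $Z'$ is a finite union of intervals. This settles the case $a'=b'$, and we assume $b'<a'$.

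1\. Let $l$ be the largest idempotent of $*$ with $l\le a'$. Let $r$ be the least idempotent with $r\ge a'$, or $r=\infty$ if there is none. By Theorem 2.5(a), $\xi*a'=\xi*b'=\xi$ for $\xi\ge r$, so $[r,\infty)\subset Z'$. For $\xi\le l$ we have $\xi*a'=a'$. Hence $Z'\cap[0,l]$ is a level set of the monotone function $\beta(\xi*b')$ on $[0,l]$, and so it is an interval or is empty. If $l=r$, we are done.

2\. Let $l<a'<r$, and let $h$ be the generator of $(l,r)$. Put $b''=\max\{b',l\}$ and
$$\psi(s)=\beta\bigl(h^{-1}(\min\{s,h(r)\})\bigr),\qquad0\le s<\infty.$$
For $\xi\in[l,r)$ we have $\xi*b'=\xi*b''$. Therefore $\xi\in Z'$ if and only if the nondecreasing function $\psi$ is constant on
$$[\,h(\xi)+h(b''),\ h(\xi)+h(a')\,].$$
This interval has the fixed length $\delta=h(a')-h(b'')>0$. A maximal interval of constancy of $\psi$ contributes at most one interval of values of $\xi$, and it contributes nothing unless its length is at least $\delta$. A bounded set meets only finitely many disjoint intervals of length at least $\delta$. Consequently,
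$$Z'\cap[0,\xi]\text{ is a finite union of intervals for every }\xi<r.\tag{4.4}$$
If $h(r)<\infty$, the same argument shows that $Z'$ itself is a finite union of intervals.

3\. Let $h(r)=\infty$ and $p<r$. For $\xi\in[l,r)$, formula (3.5) gives
$$\alpha(\beta(\xi))=h^{-1}\bigl(h(\xi)+2h(\max\{p,l\})\bigr).$$
So $\beta$ is injective on $[l,r)$, and $\psi$ is strictly increasing. Thus $Z'\cap[l,r)=\varnothing$, and $Z'$ is again a finite union of intervals.

If $|S^*|\ge4$, then $a\ge0\oplus P$, and so $p=\lambda(0\oplus P)\le a'<r$. This proves the second assertion.

4\. In the remaining case $r\le p<\infty$. Let $c$ be the least number with $\alpha(c)=r$. Then $[c,\infty)\subset Z(a,b)$, and by (4.4) the set $Z(a,b)\cap[0,\gamma]$ is a finite union of intervals for each $\gamma<c$. Suppose the compact set (4.1) has infinitely many components. Then $C^+_{S^*}(x)\ge c$, and the components to the left of $c$ form an ascending sequence converging to $c$. The only other component is $[c,C^+_{S^*}(x)]$. This is the form (4.3). ∎

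## 5. Prescribed stability sets.

For $k\ge1$, let $\mathcal K_k$ be the family of all sets $\Gamma_{x,S^*}$ with $x\in S^*$, taken over all A-operations and all problems (1.1) whose trajectories have at least $k$ elements.

**5.1. Theorem.**

(a) *$\mathcal K_1=\mathcal K_2$ is the family of all nonempty compact subsets of $[0,\infty)$.*

(b) *$\mathcal K_3$ is the family of all sets of finite or ascending type.*

(c) *For every $k\ge4$, $\mathcal K_k$ is the family of all sets of finite type.*

(d) *If only A-operations of addition are admitted, then for every $k$ exactly the nonempty compact intervals in $[0,\infty)$ occur.*

*For $k\ge2$, each of these sets occurs in a problem with three trajectories of exactly $k$ elements each.*

The proof, given at the end of the section, rests on three lemmas and three examples. We write $u^+=\max\{u,0\}$.

**5.2. Lemma.** *Let $\oplus$ be an A-operation, let $k\ge2$, and let $a\ge b$ be $\oplus$-sums of $k-1$ numbers each. Let $K$ be a nonempty compact set with maximum $d$. Suppose that*
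$$Z(a,b)\cap[0,d]=K\qquad\text{and}\qquad\gamma\oplus a>d\oplus a\ \text{ for all }\gamma>d.\tag{5.1}$$
*Then $K$ is a stability set in a problem with three trajectories of $k$ elements each.*

*Proof.* Let $X$ be the disjoint union of $\{x,x'\}$ and three sets $Y_1,Y_2,Y_3$ of $k-1$ elements each. Take the trajectories
$$S_1=\{x\}\cup Y_1,\qquad S_2=\{x\}\cup Y_2,\qquad S_3=\{x'\}\cup Y_3.$$
They are the source–sink paths of a series–parallel network. Choose costs with $C(x)=C(x')=d$, $F_C(Y_1)=a$ and $F_C(Y_2)=F_C(Y_3)=b$. Since $d\in Z(a,b)$, all three trajectories have the value $d\oplus a$. So $S_1$ is optimal and $C^+_{S_1}(x)=d$. Now (4.1) gives $\Gamma_{x,S_1}=K$. ∎

**5.3. Lemma.** *Let $g:[0,\infty)^2\to[0,E]$ be continuous, commutative, associative and nondecreasing, with $g(u,v)\ge\min\{u,E\}$. Then $u\oplus v=\max\{u,v,g(u,v)\}$ is an A-operation that agrees with $g$ on $[0,E]^2$.*

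*Proof.* Only associativity needs a check. If $u,v,w\le E$, both bracketings are computed by $g$. Otherwise both equal $\max\{u,v,w\}$. ∎

The next lemma uses the familiar fact that an operation whose triple sums are constant is associative.

**5.4. Lemma.** *Let $G:[0,D]^2\to[0,\infty)$ be continuous, symmetric and nondecreasing. Then some A-operation satisfies $u\oplus v=D+1+G(u,v)$ on $[0,D]^2$.*

*Proof.* Put $E=D+1+G(D,D)$, $\bar u=\min\{u,D\}$ and $\kappa(u)=\min\{1,(u-D)^+\}$. Define
$$g(u,v)=\max\{D+1+G(\bar u,\bar v),\ E\kappa(u),\ E\kappa(v)\}.$$
Then $D+1\le g\le E$, and $g(u,v)=E$ for $u\ge D+1$. Hence $g(g(u,v),w)=E$ and $g(u,v)\ge\min\{u,E\}$. Apply Lemma 5.3. ∎

**5.5. Example (compact sets, $k=2$).** Let $K\subset[0,\infty)$ be nonempty and compact, with maximum $d$. Put $R=d+1$, $D=R+1$, $\rho(u)=\operatorname{dist}(u,K)$ and $\hat u=\min\{u,R\}$. On $[0,D]^2$ define
$$G(u,v)=\hat u+\hat v+\rho(\hat u)(v-R)^++\rho(\hat v)(u-R)^+.$$
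For $u\in[0,R]$ this function is nondecreasing in $u$, because $\rho$ is 1-Lipschitz and $(v-R)^+\le1$. For $u\ge R$ only the last term depends on $u$, and it is nondecreasing. Let $\oplus$ be given by Lemma 5.4, and take $a=R+1$ and $b=R$. For $\gamma\le R$ we get
$$\gamma\oplus b=D+1+R+\gamma,\qquad\gamma\oplus a=(\gamma\oplus b)+\rho(\gamma).$$
Since $\rho$ vanishes exactly on $K$, these formulas and monotonicity give (5.1).

**5.6. Example (finite type, any $k\ge2$).** Let $K=\bigcup_{n=1}^N[c_n,d_n]$, where $d_n<c_{n+1}$ and $d=d_N$. Choose $\delta>0$ smaller than every gap $c_{n+1}-d_n$. Put $P=d+\delta+1$ and $H=(k-1)P$. Let $\chi(s)$ be the Lebesgue measure of
$$[0,\min\{s,P\}]\setminus\bigcup_{n}[c_n,d_n+\delta].$$
Define $\psi(s)=s$ for $s\le H$ and $\psi(s)=H+\chi(s-H)$ for $s\ge H$. Then $\psi$ is continuous and nondecreasing, and it equals $E=H+\chi(P)$ on $[H+P,\infty)$. Put
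$$g(u,v)=\psi(u+v+P).$$
For $s,w\ge0$ we have $\psi(\psi(s)+w+P)=\psi(s+w+P)$. This is trivial for $s\le H$, and both sides equal $E$ for $s>H$. So $g$ is associative, and its $k$-fold sum is $\psi(u_1+\dots+u_k+H)$. Also, $g(u,v)\ge u$ for $u\le H$, and $g(u,v)=E$ for $u\ge H$. Lemma 5.3 gives an A-operation $\oplus$.

Let $a$ be the $\oplus$-sum of the $k-1$ numbers $\delta,0,\dots,0$, and let $b$ be that of $k-1$ zeros. For $\gamma\le P$ we have
$$\gamma\oplus a=H+\chi(\gamma+\delta),\qquad\gamma\oplus b=H+\chi(\gamma).$$
For $\gamma\le d$ these values agree if and only if $[\gamma,\gamma+\delta]$ lies in one of the disjoint intervals $[c_n,d_n+\delta]$, that is, if and only if $\gamma\in K$. Since $\chi$ is strictly increasing on $[d+\delta,P]$, condition (5.1) holds.

**5.7. Example (ascending type, $k=3$).** Let $K$ be the set (4.3). Choose an increasing homeomorphism $h:[0,c)\to[0,\infty)$ with $h(c_{n+1})\ge h(d_n)+2$ for all $n$. Define an A-operation of addition by
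$$u*v=h^{-1}(h(u)+h(v))\ \text{ if }u,v<c,\qquad u*v=\max\{u,v\}\ \text{ otherwise}.$$
Put $D=d+1$, $P=D+1$ and $H=P+D$. The interval $[0,D]$ is closed under $*$, and $D$ is absorbing in it. Set
$$U=\bigcup_{n\ge1}[h(c_n),h(d_n)+1],\qquad\chi(s)=\int_{[0,s]\setminus U}e^{-\sigma}\,d\sigma,$$
and define a continuous nondecreasing function on $[0,D]$ by
$$\beta(u)=\begin{cases}H+\chi(h(u)),&0\le u<c,\\ H+\chi(\infty)+u-c,&c\le u\le D.\end{cases}$$
Let $E=\beta(D)$. For $u,v\ge0$ put
$$\alpha(u)=\min\{u,D\},\qquad\lambda(u)=\min\{D,(u-P)^+\},\qquad\kappa(u)=\min\{1,(u-D)^+\},$$
$$G(u,v)=\kappa(u)\,\beta\bigl(\lambda(u)*\alpha(v)\bigr),\qquad g(u,v)=\max\{P+(\alpha(u)*\alpha(v)),\ G(u,v),\ G(v,u)\}.$$
The function $g$ is continuous, symmetric and nondecreasing, with values in $[P,E]$. We check that it satisfies the two identities (3.4).

If $u,v\le D$, then $g(u,v)=P+(u*v)$. Otherwise $\alpha(u)*\alpha(v)=D$ and $g(u,v)\ge P+D$. In both cases $\lambda(g(u,v))=\alpha(u)*\alpha(v)$.

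Now let $u\ge P$. Then $G(u,v)=\beta(\lambda(u)*\alpha(v))\ge H\ge P+(\alpha(u)*\alpha(v))$. If $v\le D$, then $G(v,u)=0$, and if $v>D$, then $G(u,v)=E$. Hence $g(u,v)=\beta(\lambda(u)*\alpha(v))$.

As in Remark 3.4, $g$ is associative, and its triple sum is $\beta(\alpha(u)*\alpha(v)*\alpha(w))$. Further, $g(u,v)\ge P$ always, $g(u,v)\ge H$ for $u\ge P$, and $g(u,v)=E$ for $u\ge H$. So $g(u,v)\ge\min\{u,E\}$, and Lemma 5.3 gives an A-operation $\oplus$.

Take $a=h^{-1}(1)\oplus0$ and $b=0\oplus0$. For $\gamma<c$ we have
$$\gamma\oplus a=H+\chi(h(\gamma)+1),\qquad\gamma\oplus b=H+\chi(h(\gamma)).$$
These values agree if and only if $[h(\gamma),h(\gamma)+1]$ lies in a component of $U$, that is, if and only if $\gamma\in[c_n,d_n]$ for some $n$. For $c\le\gamma\le D$ both values equal $\beta(\gamma)$, which is strictly increasing on $[c,D]$. Thus (5.1) holds.

*Proof of Theorem 5.1.* By (4.1) and Theorems 4.2 and 4.5, no sets other than those listed can occur. By Lemma 5.2 and Examples 5.5–5.7, all the sets in (a)–(c) do occur. For the interval $[c,d]$ in (d), apply Lemma 5.2 with $\oplus=\max$, $a=c$ and $b=0$. ∎

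## 6. Invariance and linear objective functions.

The tolerance function of [2] rests on the fact that $C^+_{S^*}(x)$ is the same for all optimal solutions containing $x$. For a given operation, this invariance fails exactly when disconnected stability sets appear.

**6.1. Theorem.** *For an A-operation $\oplus$ the following are equivalent:*

(a) *in every problem (1.1), all stability sets are intervals;*

(b) *in every problem (1.1) and for every $x$, the number $C^+_{S^*}(x)$ is the same for all optimal solutions $S^*$ containing $x$;*

(c) *for all $a,b\ge0$ and $0\le\gamma<\gamma'$, the equality $\gamma\oplus a=\gamma\oplus b$ implies $\gamma'\oplus a=\gamma'\oplus b$.*

*Proof.* The implication in (c) always holds for $b=\varnothing$. Indeed, $\gamma\oplus a=\gamma$ gives $\gamma\oplus0=\gamma$ by Lemma 2.3(a). Then $\gamma'=\gamma\oplus z$ for some $z$, and $\gamma'\oplus a=\gamma'$.

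Assume (c). Then (a) follows from (4.1). If two optimal solutions contain $x$, their values agree at $\gamma=C(x)$, and hence at every $\gamma\ge C(x)$. This gives (b).

Now suppose that (c) fails, say $\gamma\oplus a=\gamma\oplus b$ and $\gamma'\oplus b<\gamma'\oplus a$. Take the trajectories $S_1=\{x,y_1\}$, $S_2=\{x,y_2\}$ and $S_3=\{y_3\}$, and give $x,y_1,y_2,y_3$ the costs $\gamma,a,b,t$. For $t=\gamma'\oplus b$, both $S_1$ and $S_2$ are optimal and $C^+_{S_1}(x)<\gamma'\le C^+_{S_2}(x)$. So (b) fails. For $t=\gamma\oplus\gamma'\oplus a$, the set $\Gamma_{x,S_1}$ contains $\gamma$ and $\gamma\oplus\gamma'$ but not $\gamma'$, which lies between them. So (a) fails. ∎

Finally, three elements per trajectory is also the exact threshold from which every objective (1.1) is a monotone function of a linear one. For $w:X\to\mathbb R$ write $w(S)=\sum_{y\in S}w(y)$.

**6.2. Theorem.** *For every A-operation and every $C:X\to[0,\infty)$ there is $w:X\to[0,\infty)$ such that*
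$$w(S)\le w(S')\quad\text{implies}\quad F_C(S)\le F_C(S')\tag{6.1}$$
*for all $S,S'\subset X$ with at least three elements each. In particular, if all trajectories have at least three elements, the optimal solutions to (1.1) are the trajectories with $w(S)\le W$, for some number $W$.*

*Proof.* We use Theorem 3.3. Put $V=\{\alpha(C(y)):y\in X\}\cup\{p\}$. Partition $[0,\infty)$ into blocks: the single idempotents of $*$ and the components $(l,r)$ of Theorem 2.5. Let $B_1<\dots<B_n$ be the blocks that meet $V$. For $\xi\in V$ put $\theta(\xi)=1$ if $\xi$ is idempotent. Otherwise put $\theta(\xi)=h(\xi)>0$, where $h$ is the generator of the block of $\xi$.

To each nonempty list of at most $2|X|$ members of $V$, assign the vector of its $\theta$-totals in $B_1,\dots,B_n$. By Theorem 2.5, the $*$-sum of the list lies in the closure of the highest block present, and it is a nondecreasing function of the total in that block. So the $*$-sum is nondecreasing in the lexicographic order of these vectors, with the highest block compared first.

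Put $\omega(\xi)=L^j\theta(\xi)$ for $\xi\in V\cap B_j$. There are finitely many lists, so for large $L$ their $\omega$-totals are ordered exactly as their vectors are. Define $w(y)=\omega(\alpha(C(y)))+\omega(p)$. The list that appears in (3.6) for a set $S$ has $\omega$-total $w(S)-3\omega(p)$, and (6.1) follows. For the last assertion, let $W$ be the largest value of $w$ on an optimal solution. ∎

**6.3. Example.** Theorem 6.2 fails for sets of two elements. Let $X=\{0,1,\dots,5\}$ and $C(y)=y$. Apply Lemma 5.4 to the function
$$G(u,v)=u+v+\operatorname{dist}\bigl(|u-v|,\{1,4\}\bigr)$$
on $[0,5]^2$, which is nondecreasing because its last term is 1-Lipschitz in each variable. The resulting A-operation satisfies
$$0\oplus4<1\oplus3,\qquad1\oplus5<2\oplus4,\qquad2\oplus3<0\oplus5.$$
If (6.1) held for pairs, the same three strict inequalities would hold for $w$. The pairs on each side partition $X$, so adding these inequalities would give $w(X)<w(X)$.

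## References

[1] J. Aczél. Sur les opérations définies pour nombres réels. *Bull. Soc. Math. France* 76 (1948), 59–64.

[2] V. V. Chistyakov, P. M. Pardalos. Concepts of stability in discrete optimization involving generalized addition operations. arXiv preprint, September 2013. Numbered references are to this version.

[3] B. Goldengorin, G. Jäger, P. Molitor. Tolerances applied in combinatorial optimization. *J. Comput. Sci.* 2 (2006), 716–734.

[4] G. Jäger, D. Panasenko. Algorithms for computing set tolerances: theory, computational analysis and applications. arXiv:2605.10542, 2026.

[5] G. Jäger, M. Turkensteen. Extending single tolerances to set tolerances. *Discrete Appl. Math.* 247 (2018), 197–215.

[6] E. P. Klement, R. Mesiar, E. Pap. Triangular norms. Position paper III: continuous t-norms. *Fuzzy Sets and Systems* 145 (2004), 439–454.

[7] D. H. Krantz, R. D. Luce, P. Suppes, A. Tversky. *Foundations of Measurement*, Vol. I. Academic Press, New York, 1971.

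[8] M. Libura. Sensitivity analysis for minimum Hamiltonian path and traveling salesman problems. *Discrete Appl. Math.* 30 (1991), 197–211.

[9] C.-H. Ling. Representation of associative functions. *Publ. Math. Debrecen* 12 (1965), 189–212.

[10] J.-L. Marichal. Aggregation functions for decision making. arXiv:0901.4232, 2009.

[11] A. Mesiarová. Continuous triangular subnorms. *Fuzzy Sets and Systems* 142 (2004), 75–83.

[12] A. Mesiarová-Zemánková. Continuous additive generators of continuous, conditionally cancellative triangular subnorms. *Inform. Sci.* 339 (2016), 53–63.

[13] P. S. Mostert, A. L. Shields. On the structure of semigroups on a compact manifold with boundary. *Ann. of Math.* 65 (1957), 117–143.

[14] M. Turkensteen, G. Jäger. Efficient computation of tolerances in the sensitivity analysis of combinatorial bottleneck problems. *Theoret. Comput. Sci.* 937 (2022), 1–21.
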